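# Erasure Broadcast Channels with Intermittent Feedback: Beyond Two Receivers, Every Link Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two receivers, an erasure broadcast channel is well protected against lost acknowledgments. Either feedback link can be removed at no cost, and the outer bound of Vahid, Lin and Wang for intermittent feedback degrades only when both links fail together. We ask whether this protection survives a third receiver, and show that it does not. For $K\ge3$ receivers with independent, nondegenerate erasures, the capacity region equals the perfect-feedback region only if no feedback link ever fails. If all receivers have erasure probability $\delta$ and the links fail independently with small probability $\epsilon$, the loss in sum capacity has order $\epsilon^2$ for two receivers and order $\epsilon$ for three or more. The proofs rest on a new outer bound, which replaces a receiver by a mixture of stronger and weaker virtual receivers. For equal erasure probabilities and any exchangeable law of link failures, a recursive protocol meets this bound up to $O(\delta^3)$. This determines the sum capacity through second order in $\delta$ for every $K$, and exactly when the links all fail together.

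**Index Terms.** Erasure broadcast channel, intermittent feedback, delayed CSI, outer bound, submodularity.

## I. Introduction

Network coding over a lossy downlink depends on acknowledgments. They tell the transmitter who overheard which packet, and hence which packets can be combined. In practice some acknowledgments are lost, and a designer needs to know how reliable each feedback link must be.

We study this for the erasure broadcast channel (BC). With perfect feedback, its capacity region is known for two receivers [2], for three, and for any number of statistically identical receivers [3], [4]. With two receivers, much of the feedback is redundant. Lin, Wang and Vahid [5] showed that one receiver may stay silent forever without any loss; their paper also treats some three-receiver cases. Vahid, Lin and Wang [1] let the feedback links fail at random. Their outer bound depends on the links only through the probability that both reports are lost in the same slot.

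This suggests a form of *feedback diversity*: a lost report is harmless as long as the other reports of that slot arrive. The argument of [1] extends to $K$ receivers and gives what we call the *enhancement bound*. That bound predicts the same thing, since it does not change when at most one report per slot is lost. We ask whether the prediction is true.

We make two contributions. The first is a new outer bound, which shows that the prediction fails for every $K\ge3$. The usual converse, going back to Ozarow and Leung [6], strengthens receivers in one fixed order. We first replace a receiver by a mixture of a stronger virtual receiver and several weaker ones, and then use a different order for each. We know of no earlier converse for this model that improves on the enhancement bound.

The second is a transmission protocol for symmetric channels with any number of receivers. It shows that the new term in the outer bound has the correct leading constant as the erasure probability tends to zero. We also prove that feedback diversity does hold for two receivers, where the loss is quadratic in the link failure probability.

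The mixture step uses a standard concavity property of submodular functions [7]. The closest earlier argument we know is the three-user converse for Blind Index Coding by Kao, Maddah-Ali and Avestimehr [8], which compares virtual users holding different amounts of randomly erased side information. Their channel has no feedback, and their side information is fixed in advance. Partial state information has also been studied for multi-antenna BCs [9], [10], where a silent receiver is costly already with two users.

Section II gives the model and Section III the results. Sections IV–VII contain the proofs. Section VIII discusses what remains open, and Section IX concludes.

## II. Problem Formulation

A transmitter has independent uniform messages $W_1,\dots,W_K$, of rates $R_1,\dots,R_K$, for receivers $\mathsf{Rx}_1,\dots,\mathsf{Rx}_K$. In slot $t=1,\dots,n$ it sends $X[t]\in\mathbb F_2$. Receiver $i$ observes $X[t]$ if $S_i[t]=1$, and an erasure otherwise. The states $S_i[t]$ are independent across receivers and slots, with
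$$\Pr(S_i[t]=0)=\delta_i\in(0,1),\qquad p_i=1-\delta_i .$$

After each slot, every receiver reports its state. The reports of a random set $\mathcal M[t]\subseteq[K]$ are lost, and the others reach all nodes. The sets $\mathcal M[t]$ are i.i.d., have an arbitrary law, and are independent of the states and messages. The *report vector* $T[t]\in\{0,1,?\}^K$ is
$$T_i[t]=\begin{cases}?&i\in\mathcal M[t],\\ S_i[t]&\text{otherwise.}\end{cases}$$
We call these three values NACK, ACK and silence ($0$, $1$ and $?$, respectively). We drop $t$ for a generic slot.

The input $X[t]$ is a function of the messages and $T^{t-1}$. Receiver $i$ decodes from its own outputs and $T^n$. Achievability has the usual meaning. We write $\mathcal C$ for the capacity region and $C_{\rm sum}$ for the sum capacity. The region when no report is ever lost is $\mathcal C_{\rm full}$.

The model is *symmetric* if $\delta_i=\delta$ for all $i$ and the law of $\mathcal M$ is invariant under relabeling the receivers. We then write $p=1-\delta$ and $M=|\mathcal M|$.

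**Remark 2.1 (Receiver knowledge and packets).** Our outer bounds remain valid if every receiver learns all the states. Indeed, given $T^n$ and $S_i^n$, the other states are independent of the messages and inputs. All results also hold for packets of any length, with rates measured in packets. The converse only needs its entropies rescaled, and the protocols run on all bit positions in parallel.

## III. Statement of the Main Results

A *profile* is a function $z:\{0,1,?\}^K\to[0,1]$. It describes a virtual receiver that hears a slot with probability $z(T)$. We write $\bar z=\mathbb E[z(T)]$, and $\vee$ for the pointwise maximum.

Receiver $i$ has the profile $z_i$ that equals $T_i$ if its report arrives, and $p_i$ otherwise. For nonempty $I\subseteq[K]$, let
$$z_I=\max_{i\in I}z_i,\qquad A_I=\bar z_I .$$

A *split* of $I$ is a finite family of weights $\lambda_s\ge0$, profiles $y_s$ and receivers $j_s\notin I$ such that

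- $\sum_s\lambda_s=1$ and $\sum_s\lambda_sy_s=z_I$;
- for each $s$, either $y_s\le z_I$ or $z_I\le y_s\le z_{I\cup\{j_s\}}$.

**Theorem 3.1.** If $(R_1,\dots,R_K)\in\mathcal C$, there are numbers $u_I\in[0,1]$, $I\subseteq[K]$, with $u_\emptyset=1$, such that
$$u_I\ \ge\ u_{I\cup\{j\}}+\frac{R_j}{A_{I\cup\{j\}}}\qquad\text{for all }I\text{ and }j\notin I, \tag{1}$$
and, for every nonempty $I$ and every split of $I$,
$$A_Iu_I\ \ge\ \sum_s\lambda_s\,\bar y_s\left(u_{I\cup\{j_s\}}+\frac{R_{j_s}}{\overline{y_s\vee z_{j_s}}}\right). \tag{2}$$

Summing (1) along an ordering $\pi$ of the receivers gives the enhancement bound
$$\sum_{k=1}^K\frac{R_{\pi(k)}}{A_{\{\pi(1),\dots,\pi(k)\}}}\le1. \tag{3}$$
For $K=2$ this is the bound of [1], and with perfect feedback it is the bound of [3], [4]. The inequalities (2) are new.

For $K\ge3$, put $\gamma=\Pr(T_1=1,T_2=0,T_3=?)$ and $w=p_3+\delta_3\gamma$. One consequence of (2) is
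$$\frac{R_3}{p_3}+w\left(\frac{R_1}{A_{13}}+\frac{R_2}{A_{123}}\right)+(1-w)\left(\frac{R_2}{A_{23}-p_3\gamma}+\frac{R_1}{A_{123}}\right)\le1. \tag{4}$$
Without the term $p_3\gamma$, this would be an average of two instances of (3).

As an example, let $K=3$ and $\delta_i=1/2$. Suppose $\mathsf{Rx}_3$ is always silent and the other two are always heard. The bound (3) is then the same as with perfect feedback, where the largest common rate is $21/94\approx0.2234$. By (4), it is at most $210/961\approx0.2185$.

The next theorem shows that such a loss always occurs.

**Theorem 3.2.** Let $K\ge3$. For all $\delta_1,\dots,\delta_K\in(0,1)$ and every law of $\mathcal M$, we have $\mathcal C=\mathcal C_{\rm full}$ if and only if $\Pr(\mathcal M\ne\emptyset)=0$.

We now turn to the symmetric model, where $A_I$ depends only on $k=|I|$. If $H_k$ of the first $k$ reports arrive, then
$$A_k=1-\mathbb E\big[\delta^{\min(H_k+1,\,k)}\big].$$
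For $1\le k\le K-2$, let $\gamma_k$ be the probability that all of the following hold:

- among receivers $1,\dots,k$ there is no ACK and at least one silence;
- receiver $k+1$ gives an ACK;
- at least one of the receivers $k+2,\dots,K$ gives a NACK.

With $r_k=K-k-1$ and $g_k=p\gamma_k/r_k$, define
$$\eta_k=\frac{r_k\delta}{p+r_k\delta}\cdot\frac{A_k-g_k}{A_k}\left(\frac1{A_{k+1}-g_k}-\frac1{A_{k+1}}\right). \tag{5}$$

**Theorem 3.3.** In the symmetric model with $K\ge2$,
$$\sum_{k=1}^K\frac1{A_k}+\sum_{k=1}^{K-2}\eta_k\ \le\ \frac K{C_{\rm sum}}\ \le\ Kc_1, \tag{6}$$
where $c_1$ is given by the triangular linear system (12). Moreover:

1. If $M\in\{0,K\}$ almost surely, then $K/C_{\rm sum}=\sum_k1/A_k$.
2. If $\Pr(1\le M\le K-2)>0$, then $K/C_{\rm sum}>\sum_k1/A_k$.

For independent erasures, Part 1 extends the two-receiver sum capacity with fully correlated links, found in [1], to every $K$. Part 2 says that the enhancement bound is not tight once a slot can have one lost report and two delivered ones. Our last theorem measures the loss.

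**Theorem 3.4.** Consider the symmetric model with $K\ge2$.

1. For $\delta\le1/(2K)$ and every exchangeable law of $\mathcal M$,
$$\frac K{C_{\rm sum}}=\sum_{k=1}^K\frac1{A_k}+\frac{\mathbb E\big[M(K-1-M)^+\big]}{K}\,\delta^2+O\big(\delta^3\Pr(M>0)\big). \tag{7}$$
The implied constant depends only on $K$.
2. Fix $\delta\in(0,1)$ and $K$, and let the links fail independently with probability $\epsilon$. As $\epsilon\to0$,
$$C_{\rm sum}(0)-C_{\rm sum}(\epsilon)=\begin{cases}\Theta(\epsilon^2),&K=2,\\ \Theta(\epsilon),&K\ge3.\end{cases}$$

For independent links, the coefficient of $\delta^2$ displayed in (7) is
$$(K-2)\epsilon-(K-1)\epsilon^2+\epsilon^K .$$
It is zero for $K=2$ and equals $\epsilon(1-\epsilon)^2$ for $K=3$.

## IV. Proof of Theorem 3.1: Outer Bounds

We first derive four properties of virtual receivers, then combine them, and finally evaluate the result.

**Step 1: Virtual receivers.** Fix a sequence of codes of the given rates with vanishing error probability. Let $U[t]$ be i.i.d. uniform on $[0,1]$ and independent of everything else. For a profile $z$, let $Y_z[t]=X[t]$ if $U[t]\le z(T[t])$, and let $Y_z[t]$ be an erasure otherwise. With $W_I=(W_i)_{i\in I}$, define
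$$\Phi_I(z)=\frac1nH(Y_z^n\mid W_I,T^n,U^n),$$
$$\Psi_I(z)=\frac1n\sum_{t=1}^nH(X[t]\mid Y_z^{t-1},W_I,T^{t-1},U^{t-1}).$$
Note that $0\le\Psi_I(z)\le1$.

**Claim 4.1.** There is a sequence $\zeta_n\to0$ such that:

- (a) $\Phi_I(z)=\bar z\,\Psi_I(z)$.
- (b) If $y\le z$, then $\Psi_I(y)\ge\Psi_I(z)$.
- (c) If $j\notin I$ and $z\ge z_j$, then $\Phi_I(z)\ge R_j-\zeta_n+\Phi_{I\cup\{j\}}(z)$.

*Proof.* The messages and $(T^{t-1},U^{t-1})$ determine $X[t]$ and $Y_z^{t-1}$. They are independent of $(T[s],U[s])_{s\ge t}$, and slot $t$ is heard with probability $\bar z$. Hence
$$H(Y_z[t]\mid Y_z^{t-1},W_I,T^n,U^n)=\bar z\,H(X[t]\mid Y_z^{t-1},W_I,T^{t-1},U^{t-1}),$$
and the chain rule gives (a).

If $y\le z$, then $Y_y^{t-1}$ is a function of $(Y_z^{t-1},T^{t-1},U^{t-1})$. This gives (b).

Given $T^n$ and the messages, the states $S_j[t]$ are independent Bernoulli variables with means $z_j(T[t])$. So $Y_{z_j}^n$ has the same joint law with the messages and $T^n$ as the output of $\mathsf{Rx}_j$. If $z\ge z_j$, this sequence is a function of $(Y_z^n,T^n,U^n)$. Fano's inequality then gives
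$$\Phi_I(z)-\Phi_{I\cup\{j\}}(z)=\frac1nI(W_j;Y_z^n\mid W_I,T^n,U^n)\ge R_j-\zeta_n.\qquad\blacksquare$$

**Claim 4.2.** Suppose $z=\sum_s\lambda_sy_s$ is a convex combination in which each $y_s$ satisfies $y_s\le z$ or $y_s\ge z$. Then
$$\Phi_I(z)\ge\sum_s\lambda_s\Phi_I(y_s).$$

*Proof.* Fix a realization $\tau$ of $T^n$. For $q\in[0,1]^n$, let $D\subseteq[n]$ contain each $t$ independently with probability $q_t$, and put
$$G_\tau(q)=\mathbb E_D\big[H(X_D\mid W_I,T^n=\tau)\big],\qquad X_D=(X[t])_{t\in D}.$$
This function is affine in each $q_t$. For $t\ne t'$,
$$\frac{\partial^2G_\tau}{\partial q_t\,\partial q_{t'}}=-\mathbb E_D\big[I(X[t];X[t']\mid X_{D\setminus\{t,t'\}},W_I,T^n=\tau)\big]\le0.$$
So $G_\tau$ is concave along every direction whose coordinates have one sign, as in [7].

We have
$$n\Phi_I(z)=\mathbb E\big[G_{T^n}(z(T[1]),\dots,z(T[n]))\big].$$
Thus $\Phi_I$ is a polynomial in the values of $z$, and it is concave on the segment from $z$ to each $y_s$. Therefore
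$$\Phi_I(y_s)\le\Phi_I(z)+\langle\nabla\Phi_I(z),\,y_s-z\rangle .$$
Averaging with weights $\lambda_s$ cancels the gradient terms. $\blacksquare$

**Step 2: The bounds.** Let $j\notin I$ and $y\le z_{I\cup\{j\}}$, so that $y\vee z_j\le z_{I\cup\{j\}}$. Claim 4.1 gives
$$\begin{aligned}
\Psi_I(y)&\ge\Psi_I(y\vee z_j)\\
&\ge\frac{R_j-\zeta_n}{\overline{y\vee z_j}}+\Psi_{I\cup\{j\}}(y\vee z_j)\\
&\ge\frac{R_j-\zeta_n}{\overline{y\vee z_j}}+\Psi_{I\cup\{j\}}(z_{I\cup\{j\}}).
\end{aligned} \tag{8}$$
The first and last steps use (b), and the middle one uses (a) and (c).

Pass to a subsequence along which $\Psi_I(z_I)$ converges for every nonempty $I$, and call the limits $u_I$. Taking $y=z_I$ in (8) proves (1). For $I=\emptyset$, take $y=z_j$ and use $\Psi_\emptyset\le1$.

For a split of $I$, Claims 4.1(a) and 4.2 give
$$A_I\Psi_I(z_I)\ge\sum_s\lambda_s\,\bar y_s\,\Psi_I(y_s).$$
Apply (8) to each term with $j=j_s$. This proves (2). Since the $u_I$ range over a compact set, the conclusion extends to the closure of the achievable rates. $\blacksquare$

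**Step 3: Explicit forms.** To obtain (4), let $I=\{3\}$ and $B=\{T_1=1,T_2=0,T_3=?\}$. On $B$ we have $z_3=p_3$. Use the split
$$(\lambda_0,y_0,j_0)=(p_3,\ z_3+\delta_3\mathbf 1_B,\ 1),\qquad(\lambda_1,y_1,j_1)=(\delta_3,\ z_3-p_3\mathbf 1_B,\ 2).$$
The stronger virtual receiver hears all slots in $B$, and the weaker one hears none. We have
$$\lambda_0\bar y_0=p_3w,\qquad\lambda_1\bar y_1=p_3(1-w),$$
$$\overline{y_0\vee z_1}=A_{13},\qquad\overline{y_1\vee z_2}=A_{23}-p_3\gamma .$$
By (1), $u_{\{3\}}\le1-R_3/p_3$, $u_{\{1,3\}}\ge R_2/A_{123}$ and $u_{\{2,3\}}\ge R_1/A_{123}$. Substituting in (2) gives (4).

For the first inequality in (6), fix $k\le K-2$. Let $I=\{1,\dots,k\}$, $r=r_k$, and let $B$ be the event that defines $\gamma_k$. On $B$ we have $z_I=p$. For $j\ge k+2$, put
$$b_j(T)=\frac{\mathbf 1_B\,\mathbf 1\{T_j=0\}}{|\{l\ge k+2:T_l=0\}|}\quad\text{on }B,\qquad b_j=0\quad\text{off }B.$$
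Then $\sum_jb_j=\mathbf 1_B$, and $p\,\bar b_j=g_k$ by symmetry. Use the following split:

- the profile $z_I+\delta\mathbf 1_B$, with weight $p/(p+r\delta)$ and receiver $k+1$;
- for each $j\ge k+2$, the profile $z_I-p\,b_j$, with weight $\delta/(p+r\delta)$ and receiver $j$.

For the first profile, the denominator in (2) is $A_{k+1}$. Each of the others has mean $A_k-g_k$ and denominator $A_{k+1}-g_k$, because $z_j=0$ wherever $b_j>0$.

Now average (2) over all relabelings of the receivers. Let $R$ be the average rate, and let $v_k$ be the average of $u_I$ over sets of size $k$. Since $\sum_s\lambda_s\bar y_s=A_k$, we get
$$v_k\ge v_{k+1}+R\left(\frac1{A_{k+1}}+\eta_k\right),\qquad1\le k\le K-2. \tag{9}$$
Averaging (1) gives $1\ge v_1+R/A_1$ and $v_{K-1}\ge R/A_K$. Adding these to the inequalities (9) proves the first inequality in (6).

If $\Pr(1\le M\le K-2)>0$, then with positive probability receiver 1 is silent while receivers 2 and 3 are heard. So $\gamma_1>0$. Also $g_1<p=A_1$, and hence $\eta_1>0$. This proves Part 2 of Theorem 3.3.

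## V. Proof of Theorem 3.2

If no report is ever lost, the two regions are equal by definition. Otherwise, relabel the receivers so that $\Pr(3\in\mathcal M)>0$. We exhibit a point of $\mathcal C_{\rm full}$ that violates (4).

Let $p_I=1-\prod_{i\in I}\delta_i$. For small $\tau>0$, set $R_i=0$ for $i>3$, and
$$R_i=\frac{\tau}{1/p_{i3}-1/p_{123}}\quad(i=1,2),\qquad\ell=\frac{R_1+R_2}{p_{123}}+\tau,\qquad R_3=p_3(1-\ell).$$
Then
$$\frac{R_3}{p_3}+\frac{R_1}{p_{13}}+\frac{R_2}{p_{123}}=\frac{R_3}{p_3}+\frac{R_2}{p_{23}}+\frac{R_1}{p_{123}}=1. \tag{10}$$

**The point is not in $\mathcal C$.** We always have $A_I\le p_I$, since $z_I(T)$ is at most the conditional probability that some member of $I$ heard the slot.

Suppose the report of $\mathsf{Rx}_3$ is sometimes lost together with that of $\mathsf{Rx}_i$, for $i=1$ or $2$. Then $A_{i3}<p_{i3}$, because $\max(p_i,p_3)<p_{i3}$. If this never happens, then $\gamma>0$. In both cases $0<w<1$, and comparison with (10) shows that the left side of (4) exceeds 1.

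**The point is in $\mathcal C_{\rm full}$.** For large packets this follows from [3], [4]. Here is a direct binary protocol. All counts hold up to $o(n)$ with probability tending to one.

**Phase 1.** Repeat each bit of $W_3$ until it reaches $\mathsf{Rx}_3$, or reaches both $\mathsf{Rx}_1$ and $\mathsf{Rx}_2$ in the same slot. Bits still missing at $\mathsf{Rx}_3$ form a reserve. It contains a fixed positive fraction of $W_3$.

**Phase 2.** Repeat each bit of $W_1$ and $W_2$ until one of the three receivers hears it. This takes $n(R_1+R_2)/p_{123}$ slots. For $i=1,2$, the bits of $W_i$ heard only by $\mathsf{Rx}_{3-i}$ form a queue. Its length is $nR_i(p_{123}-p_{i3})/p_{123}=n\tau p_{i3}$.

**Phase 3.** Send the XOR of the heads of the two queues. The head of queue $i$ leaves when $\mathsf{Rx}_i$ or $\mathsf{Rx}_3$ hears the slot. Both queues empty in $n\tau$ slots.

**Phase 4.** Take each symbol of Phases 2 and 3 that $\mathsf{Rx}_3$ heard, and repeat it until both other receivers have it. XOR each transmission with the head of the reserve, which leaves when $\mathsf{Rx}_3$ hears the slot. Receivers 1 and 2 know the reserve, and $\mathsf{Rx}_3$ knows the repeated symbol. These repetitions take $O(\tau n)$ slots, so the reserve suffices for small $\tau$. Then deliver the remaining reserve bits by repetition.

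All three receivers now decode. In Phases 1 and 4, every slot heard by $\mathsf{Rx}_3$ gives it a new bit of $W_3$. These two phases therefore take $nR_3/p_3=n(1-\ell)$ slots, and Phases 2 and 3 take $n\ell$. $\blacksquare$

## VI. Proof of Theorem 3.3: Transmission Protocol

It remains to prove the second inequality in (6) and Part 1. The protocol follows the multi-phase schemes of [3], [4], and recycles parity bits recursively as in [1]. The new ingredient is the rule for a silent receiver.

**Pooling rule.** Let $\mathcal A$ and $\mathcal N$ be the sets of receivers that give an ACK and a NACK in a slot. A bit sent for a set $J$ of receivers is placed in the *pool* of the set
$$J'=\begin{cases}J\cup\mathcal A,&J\cap\mathcal N=\emptyset,\\ J\cup\mathcal A\cup\mathcal M,&J\cap\mathcal N\ne\emptyset.\end{cases} \tag{11}$$
Every member of a set will decode that set's whole pool. Thus silence is treated as an ACK exactly when the bit is certain to need repair.

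For $J=\{1,\dots,j\}$, define
$$Q_{jj'}=\mathbb E\Big[\mathbf 1\{|J'|=j'\}\,\frac1{j'}\sum_{i\in J'}(1-z_i(T))\Big].$$
The matrix $Q$ is upper triangular with entries in $[0,1]$. Since $\mathbb E[1-z_i(T)]=\delta$, its diagonal entries are at most $\delta$, and its row sums are at most $K\delta$. So $Q^\rho\to0$ as $\rho\to\infty$, and there is a unique solution $c=(c_1,\dots,c_K)$ of
$$c=\mathbf 1+Qc. \tag{12}$$

**Recursive step.** In each round, every nonempty set $J$ has a string that all its members must learn. Sets of equal size have strings of equal length. Initially each singleton has $m$ message bits, and the other strings are empty.

The transmitter sends all strings uncoded and forms the pools by (11). The receivers know the report vectors, so they know which slots belong to which pool. By symmetry, all members of a set lack the same expected number of its pool's bits. The set's next string consists of that many uniformly random binary linear combinations of the pool, plus $\xi m$ more, where $\xi>0$ is small.

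Let $x_j$ be the total length of the strings of sets of size $j$. Apart from the extra combinations, a round changes the row vector $x$ to $xQ$.

**Termination.** After a fixed number $\rho$ of rounds, all remaining strings are sent to everyone with an erasure code of rate just below $p$.

**Decoding.** Each receiver works backward through the rounds. By the law of large numbers, a set's next string contains $\Theta(m)$ more equations than any member has missing pool bits. A random binary matrix of this shape has full column rank with probability tending to one. So each member recovers the pool. Since $J\subseteq J'$, it thereby recovers all its strings of the preceding round. Averaging over the coefficients gives a deterministic code.

**Achievable rates.** Let $m\to\infty$, then $\xi\to0$, then $\rho\to\infty$. The number of slots per message bit tends to the first entry of $\sum_{\rho\ge0}Q^\rho\mathbf 1$, which is $c_1$. Hence $C_{\rm sum}\ge1/c_1$, which completes (6).

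**Comparison with the enhancement bound.** Order the receivers uniformly at random, and let $\kappa(J)$ be the position of the first member of $J$. For $|J|=j$ and any set $G$, define
$$c_j^*=\mathbb E\Big[\frac1{A_{\kappa(J)}}\Big],\qquad V(J,G)=c^*_{|J\cup G|}\,\frac{|J\setminus G|}{|J\cup G|}.$$
Then $Kc_1^*=\sum_k1/A_k$, and $1\le c_j^*\le1/p$.

**Claim 6.1.** For $|J|=j$,
$$c_j^*=1+\mathbb E\big[p\,V(J,\mathcal A\cup\mathcal M)+\delta\,V(J,\mathcal A)\big].$$

*Proof.* Let $G$ equal $\mathcal A\cup\mathcal M$ with probability $p$, and $\mathcal A$ otherwise. Any fixed set of $k$ receivers meets $G$ with probability $A_k$.

For fixed $G$, the first member of $J\cup G$ in the random order is uniform on that set and independent of its position. It lies outside $G$ exactly when the first $\kappa(J)$ receivers all lie outside $G$. In that case $\kappa(J\cup G)=\kappa(J)$. Hence
$$V(J,G)=\mathbb E\left[\frac{\mathbf 1\{\text{the first }\kappa(J)\text{ receivers lie outside }G\}}{A_{\kappa(J)}}\right].$$
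Averaging over $G$ gives $\mathbb E[(1-A_{\kappa(J)})/A_{\kappa(J)}]=c_j^*-1$. $\blacksquare$

Subtracting Claim 6.1 from (12) gives
$$c-c^*=e+Q(c-c^*),\qquad e_j=\mathbb E[e(J,T)], \tag{13}$$
where
$$e(J,T)=\frac{c^*_{|J'|}}{|J'|}\sum_{i\in J'}(1-z_i(T))-p\,V(J,\mathcal A\cup\mathcal M)-\delta\,V(J,\mathcal A).$$

If $J\cap\mathcal N=\emptyset$, the first term equals $\delta V(J,\mathcal A)$ and the second vanishes, so $e(J,T)=0$. Otherwise, with $s=|J\cup\mathcal A\cup\mathcal M|$,
$$e(J,T)=\delta\left(c_s^*\,\frac{|J\cap\mathcal N|+M}{s}-V(J,\mathcal A)\right). \tag{14}$$
This is zero when $M=0$.

So $e(J,T)$ vanishes unless some member of $J$ gives a NACK and some report is lost. If $M\in\{0,K\}$ almost surely, this never happens. Then $c=c^*$, and Part 1 of Theorem 3.3 follows. $\blacksquare$

## VII. Proof of Theorem 3.4

**Part 1.** Put $\mu=\Pr(M>0)$. For $\delta\le1/(2K)$, all the numbers $A_k$ and $c_j^*$ are $1+O(\delta)$. Given $\mathcal M$, two or more NACKs occur with probability $O(\delta^2)$.

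*Outer bound.* We have $\gamma_k=O(\delta\mu)$, so (5) gives $\eta_k=\delta\gamma_k+O(\delta^3\mu)$. If there is exactly one NACK, the event defining $\gamma_k$ requires that $k+1$ be the first receiver whose report arrives. Given such a set $\mathcal M$, the event has probability $(K-1-M)\delta+O(\delta^2)$.

Given $M\le K-2$, the first receiver whose report arrives lies in $\{2,\dots,K-1\}$ exactly when receiver 1 is silent. This has probability $M/K$. Larger values of $M$ contribute nothing. Therefore
$$\sum_{k=1}^{K-2}\eta_k=\frac{\mathbb E[M(K-1-M)^+]}K\,\delta^2+O(\delta^3\mu). \tag{15}$$

*Inner bound.* By (14), $e_j=O(\delta^2\mu)$ for all $j$. The row sums of $Q$ are at most $K\delta\le1/2$, so (13) gives
$$c_1-c_1^*=e_1+O(\delta^3\mu).$$
Up to this error, only report vectors with $\mathcal N=\{1\}$ contribute to $e_1$. Given $M<K$, they have probability $\delta(K-M)/K+O(\delta^2)$. For them, (14) reads
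$$e(\{1\},T)=\delta\left(\frac{1+M}K-\frac1{K-M}\right)+O(\delta^2).$$
Since $(K-M)(1+M)-K=M(K-1-M)$, we obtain
$$K(c_1-c_1^*)=\frac{\mathbb E[M(K-1-M)^+]}K\,\delta^2+O(\delta^3\mu).$$
This matches (15), and (7) follows from (6).

**Part 2, $K\ge3$.** Write $\theta=1-\epsilon$. For independent links,
$$A_k=1-\delta(\epsilon+\theta\delta)^k-p(\theta\delta)^k=1-\delta^k+O(\epsilon^2). \tag{16}$$
Part 1 of Theorem 3.3 gives $K/C_{\rm sum}(0)=\sum_k1/(1-\delta^k)$.

We have $\gamma_1=\epsilon\,\theta p\,\big(1-(1-\theta\delta)^{K-2}\big)$, so $\eta_1=\Theta(\epsilon)$. By (6) and (16), the loss is at least of order $\epsilon$.

Conversely, $e_j=O(\epsilon)$ by (14). The inverse of $\mathrm{Id}-Q$ is bounded uniformly in $\epsilon$, because $Q$ is triangular with diagonal at most $\delta$ and entries at most 1. So (13) gives $c_1-c_1^*=O(\epsilon)$, and the loss is at most of order $\epsilon$.

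**Part 2, $K=2$.** Here $A_2=1-\delta^2-p\delta\epsilon^2$, so the loss is at least of order $\epsilon^2$. For the reverse inequality, we add the retransmission idea of [5] to the recursive protocol. Assume $\epsilon<\theta p$. A round starts with $m$ bits per receiver, and counts are given up to $o(m)$.

**Phase 1.** Send all $2m$ bits uncoded. Sort the bits of $\mathsf{Rx}_1$ as follows, and those of $\mathsf{Rx}_2$ symmetrically.

- Bits with $T_2=1$ form a pool $\mathcal P_1$, known to $\mathsf{Rx}_2$. Receiver 1 lacks $\theta p\delta m$ of them.
- The $\epsilon\theta\delta m$ bits with $T=(0,?)$ are *marked*.
- Of the other bits, $\mathsf{Rx}_1$ lacks $(\theta\delta^2+\epsilon^2\delta)m$. That many random combinations of these bits go to the next round.

**Phase 2.** Repeat each marked bit of $\mathsf{Rx}_1$ until $T_1=1$. XOR every copy with a new random combination of $\mathcal P_2$, which $\mathsf{Rx}_1$ can cancel. Do the same with the roles exchanged. This takes $2\epsilon\delta m/p$ slots in all.

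Receiver 2 hears on average $1/\theta$ copies of each marked bit of $\mathsf{Rx}_1$. If it overheard that bit in Phase 1, each copy gives it a uniformly random equation on $\mathcal P_2$. Otherwise, it subtracts the first copy from the later ones, and loses one equation. The probability that it lacks the bit and hears at least one copy is
$$\delta\cdot\frac{p}{1-\delta(1-\theta p)}=\frac{\delta}{1+\theta\delta}.$$
So each receiver collects $\epsilon\theta\delta m\big(\frac1\theta-\frac\delta{1+\theta\delta}\big)$ independent random equations on its own pool. This is fewer than the $\theta p\delta m$ it needs.

**Phase 3.** Send XORs of random combinations of $\mathcal P_1$ and of $\mathcal P_2$, for long enough to supply the remaining equations at rate $p$.

**Achievable rates.** Terminate and decode as in Section VI. Adding the three phase lengths and summing over the rounds gives
$$\frac2{C_{\rm sum}(\epsilon)}\le\frac{2+\theta\delta+\dfrac{\epsilon\delta}{p}\cdot\dfrac{1+2\theta\delta}{1+\theta\delta}}{1-\theta\delta^2-\epsilon^2\delta}.$$
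At $\epsilon=0$, the right side is $(2+\delta)/(1-\delta^2)=2/C_{\rm sum}(0)$. There, the derivative of the numerator is $\delta^2(2+\delta)/(1-\delta^2)$, and that of the denominator is $\delta^2$. So the derivative of the ratio is zero, and the loss is $O(\epsilon^2)$. $\blacksquare$

## VIII. Discussion on the Remaining Regimes and the Role of Blind Side Information

The following picture explains the role of the third receiver. Suppose $\mathsf{Rx}_1$ wants a bit that $\mathsf{Rx}_2$ overheard, and $\mathsf{Rx}_2$ wants a bit that $\mathsf{Rx}_1$ overheard. A silent $\mathsf{Rx}_3$ holds each such bit with probability $p$. With its reports, the transmitter could pair the bits so that $\mathsf{Rx}_3$ can cancel a fraction $p$ of the XORs. Pairing blindly gives only $p^2$. This is a Blind Index Coding situation [8], created by the feedback itself. Theorem 3.1 shows that no code, linear or not, avoids a loss. With two receivers, nobody is left outside an XOR, so this situation does not arise.

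We have not found the exact sum capacity at fixed $\delta$ when $\Pr(1\le M\le K-1)>0$. In particular, suppose $M\in\{0,K-1,K\}$ and $\Pr(M=K-1)>0$. Then every $\eta_k$ vanishes, and (7) shows that the enhancement bound on the sum rate is tight up to $O(\delta^3)$. We do not decide whether it is exactly tight. This case contains symmetric instances of the two-receiver conjecture in [1].

## IX. Conclusion

With two statistically identical receivers, each feedback link covers for the other, and rare independent failures cost only a quadratic loss. With three or more receivers and independent erasures, no link is redundant, and in the symmetric model the loss is linear. The outer bound that detects this determines the symmetric sum capacity through second order in the erasure probability, for every number of receivers. Finding the exact loss at a fixed erasure probability is the natural next problem.
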